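# Order-Optimal Social Learning from One Observation under Strong Coordination Motives

Claude

*Autonomous unpublished manuscript*

## Abstract

In Song's (2015) model, communities with coordination motives move in sequence, share a signal, and may pay to observe earlier actions. Under bounded private beliefs, Song obtains approximate learning when observation capacities grow without bound. I determine how far this result can be improved. Suppose that conforming outweighs matching the state, that the observation cost is below an explicit cutoff, and that signals have regular tails, as they do whenever beliefs are bounded. Then asymptotic learning occurs in an equilibrium where each community observes at most one action, selected by its signal. The expected number of mistakes up to any date is within a constant factor of the minimum over all decision rules with free access to the entire history of actions. With bounded beliefs, the error in period $t$ is $O(1/t)$.

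I then consider bounded beliefs, a fixed community size and capacity one, and suppose that a community cannot sustain an action against odds above $\Lambda<\infty$. No pure equilibrium then has asymptotic learning. For a fixed small relative cost and large $\Lambda$, the least long-run error among single-observation equilibria is of order $1/\Lambda$.

## 1 Introduction

A society that learns from actions faces a conflict. Its members must use their own signals often enough to correct a wrong consensus, and rarely enough that their own actions are reliable. The conflict looks most severe when each member sees only one earlier action, since that action must carry all the evidence gathered so far. If private beliefs are bounded and the observed predecessor is fixed in advance, no decision rule achieves learning.

Song (2015) introduces a model with two features that bear on this conflict. Decisions are made by communities whose members want to agree, so a community can sustain behavior that an individual would abandon. Also, agents choose whom to observe after seeing their signal. Song's Theorem 4 shows that, with bounded beliefs, large communities and a small cost, the limiting error can be made smaller than any $\epsilon>0$. That theorem assumes that capacity tends to infinity, on the ground that finite neighborhoods preclude learning. His Theorem 3 obtains exact learning under unbounded beliefs by having each community observe the preceding one. Neither theorem gives a rate.

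This paper shows that the two features together achieve much more. Consider a sequence of firms choosing between two software standards, with the employees of each firm wishing to use the same one. Each firm runs a trial, then telephones one earlier adopter and copies its choice. The trial determines only which adopter is called. Yet that adopter also chose whom to call after a trial, and so did the one before. The chain of calls therefore carries out a sequential test, although nobody on the chain sees more than one trial.

I obtain three sets of results.

First, for signals with regular tails, I derive two benchmarks that ignore incentives. They are expressed through $\rho(x)$, the false-alarm probability of the strongest signals that occur with probability $x$ in the state they favor. Even if all past actions are observed, the expected number of mistakes by period $t$ is at least of order $\sum_{\tau\le t}\rho(1/\tau)$. If each community observes one predecessor chosen independently of its signal, the error in period $t$ is at least of order $t\rho(1/t)$.

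Second, suppose in addition that conforming outweighs matching the state and that the cost is small. The main result, Theorem 2, constructs an equilibrium with at most one observation per community and error $O(\rho(1/t))$. Letting the signal select the predecessor thus gains a factor of order at least $t$. Observing everyone else as well reduces the expected number of mistakes by at most a further constant factor.

Third, for bounded beliefs and a fixed community size, I show that this use of coordination is unavoidable. If a community cannot sustain an action against odds above $\Lambda$, every single-observation equilibrium has error at least of order $1/\Lambda$ in every period. With capacity one, a fixed small relative cost and large $\Lambda$, this order is attained.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the benchmarks and Section 5 the equilibrium results. Section 6 treats the observation cost and equilibrium selection, and Section 7 concludes. The proofs are in the Appendix.

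## 2 Literature Review

Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992), and Smith and Sørensen (2000) show that Bayesian agents with bounded beliefs can herd on the wrong action. Learning can be restored on suitable random networks (Acemoglu et al., 2011) and deterministic networks (Sugano, 2026). Both constructions use neighborhoods that grow without bound. For Bayesian individuals, Rosenberg and Vieille (2019) show that whether the expected number of mistakes is finite does not depend on whether agents see the last action or all actions. My comparison is with the best of all decision rules, and it includes bounded beliefs.

A second literature lets a designer choose the rules, following Cover (1969). With bounded likelihood ratios, learning is impossible when each agent sees her immediate predecessor (Koplowitz, 1975; Drakopoulos, Ozdaglar and Tsitsiklis, 2013). The latter paper shows that two predecessors suffice. Tay, Tsitsiklis and Win (2008) bound the speed of learning on a line. Proposition 1 below is a quantitative bound of this kind, and its bounded case is known.

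With the whole history observed, Cheng, Hann-Caruthers and Tamuz (2018) give a learning protocol. Peres, Rácz, Sly and Stuhl (2020) find the optimal rate $1/t$, with its constant, for binary signals and agents who randomize between Bayesian play and following their signal. Since strong coordination sustains any unanimous rule, these papers already suggest that exact learning is possible in Song's model with several observations. The contribution here is that one observation attains the optimal order for every regular signal structure, together with the sharp dependence on coordination under bounded beliefs.

Costly choice of whom to observe is studied for individuals by Song (2016). Song and Zhang (2020) develop the coordination model further, with emphasis on herding when signals are not shared. Theorem numbers attributed to Song refer to the 2015 paper.

Several ingredients below are borrowed. Enforcing observation by a threat to coordinate on a bad action is Song's idea. Acting on one's signal with probability of order $1/t$ is from Peres et al. The up-and-down counter is in the spirit of Hellman and Cover (1970), although here it runs backward in time and is stored in the identity of the observed agent. The proof of Theorem 1 is a change-of-measure argument in the tradition of Lai and Robbins (1985).

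## 3 Model

### 3.1 Private Signal Structure

The state $\theta\in\{0,1\}$ has a uniform prior. Community $t=1,2,\dots$ has $Q^t$ members. Sizes are i.i.d. with finite support, are independent of $\theta$, and become public when the community moves. Throughout, $Q$ ranges over this support.

The members of community $t$ share a signal $s^t\in(-1,1)$. Given the state and the sizes, signals are independent with laws $F_\theta^{Q^t}$. The densities are continuous and positive, and $L^Q=f_1^Q/f_0^Q$ is strictly increasing. Private beliefs are *bounded* if $1/M\le L^Q\le M$ for some $M$ and all $Q$.

For $x\in[0,1]$, let
$$\rho_\theta^Q(x)=\min\{F_{1-\theta}^Q(E):F_\theta^Q(E)=x\},\qquad \rho(x)=\max_{\theta,Q}\rho_\theta^Q(x).$$
By the Neyman–Pearson lemma, the minimum is attained by the signals most favorable to $\theta$. Each of these functions is a convex increasing bijection of $[0,1]$. In particular, $\rho(x)\le x$.

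**Definition 1.** Signals have **regular tails** if there is $D\ge2$ such that $\rho(2x)\le D\rho_\theta^Q(x)$ for all $\theta$, $Q$ and $x\le 1/2$.

This asks that the tails be comparable across states and sizes, and that $\rho$ satisfy a doubling condition. Bounded beliefs satisfy it with $D=2M$. Section 5.3 gives unbounded examples.

For each $Q$, there is a cutoff test of the signal that has the same accuracy $p_Q>1/2$ in both states. Put $p=\min_Q p_Q$ and $q=1-p$.

### 3.2 The Sequential Decision Process

After seeing the signal, members simultaneously decide whether to pay $c>0$. A member who pays selects a nonempty set of at most $K(t)$ earlier agents, where $K(t)\ge1$. The identities and actions of all selected agents form a *pool*, which the whole community sees. Earlier signals and earlier choices of whom to observe are never seen.

Members then simultaneously choose actions in $\{0,1\}$, as functions of the sizes, the signal and the pool. An agent whose action is taken by $m$ members, herself included, receives $\bar u(m)$ if it matches the state and $\underline u(m)<\bar u(m)$ otherwise, less any cost paid. Both functions are strictly increasing. Let $\Delta(Q)=\bar u(Q)-\underline u(Q)$.

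### 3.3 Perfect Bayesian Equilibrium

As in Song (2015), an *equilibrium* is a perfect Bayesian equilibrium in pure strategies. Observation choices are optimal at every signal. Actions are optimal at every signal and pool, with the common posterior given by Bayes' rule wherever it applies.

I measure the strength of coordination motives by
$$\Lambda(Q)=\frac{\bar u(Q)-\underline u(1)}{\bar u(1)-\underline u(Q)}\quad\text{if }\underline u(Q)<\bar u(1),\qquad \Lambda(Q)=\infty\quad\text{otherwise}.$$
Note that $\Lambda(Q)\ge\Lambda(1)=1$.

**Lemma 1.** *At any signal and pool, equilibrium actions are unanimous. Unanimity on $a$ consists of mutual best responses if and only if the posterior odds against $\theta=a$ are at most $\Lambda(Q)$.*

The first statement is Song's Proposition 1. Call an action *sustainable* when it meets the condition in the second. Coordination motives are **strong** if $\Lambda(Q)=\infty$ for every $Q$. This is the property of large communities that Song's Theorems 3 and 4 use.

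**Definition 2.** An equilibrium is a **single-observation equilibrium** if, in every period and at every signal, at most one member pays, and she observes one action.

### 3.4 Learning

Let $a^t$ be the common action of community $t$, and let $e_t=\mathbb P(a^t\ne\theta)$. *Asymptotic learning* means $e_t\to0$. The sum $\sum_{\tau\le t}e_\tau$ is the expected number of mistakes by period $t$.

A **protocol** is any sequence of measurable rules $a^t=\phi_t(\omega,s^t,a^1,\dots,a^{t-1})$. Here $\omega$ collects the sizes and any other exogenous randomness, such as random neighborhoods. It is independent of $\theta$, and given $(\theta,\omega)$ the signals are independent with the laws above. Protocols face no costs or incentive constraints. Every equilibrium induces one, whether observation is chosen or exogenously given.

## 4 Results for Exogenous Observation

The first benchmark lets each community see the entire history. It therefore applies to every observation structure.

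**Theorem 1.** *Assume regular tails. There is $\kappa>0$, depending only on the signal structure, such that every protocol satisfies*
$$\sum_{\tau\le t}e_\tau\ge\kappa\sum_{\tau\le t}\rho(1/\tau)\quad\text{for all }t,$$
*and $e_t\ge\kappa\rho(1/t)$ for infinitely many $t$.*

A community that errs with probability $e$ adds information of order at most $\rho^{-1}(e)$ to the history. The error cannot vanish at a polynomial rate unless total information grows like $\log t$. So a typical community must contribute information of order $1/t$. The second conclusion cannot be strengthened to all $t$, since a community whose predecessors all follow their signals can have an exponentially small error.

The second benchmark allows one observation that does not depend on the signal.

**Proposition 1.** *Assume regular tails. Consider a protocol in which each community uses at most one earlier action, whose date is determined by $\omega$. Then*
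$$e_t\ge \frac{\rho(1/2)}{4D}\;t\rho(1/t)\quad\text{for all }t.$$

This bound applies to the equilibrium constructed for Song's Theorem 3.

## 5 Results on Endogenous Observation

### 5.1 Strong Coordination Motives

The main result is that one chosen observation closes the gap between the two benchmarks.

**Theorem 2.** *Assume regular tails, strong coordination motives, and*
$$0<c<\left(p-\tfrac12\right)\min_Q\Delta(Q).$$
*For any capacities $K(t)\ge1$, there are a single-observation equilibrium and a constant $C$ such that*
$$e_t\le C\rho(1/t)\quad\text{for all }t.$$
*In particular, asymptotic learning occurs, and the expected number of mistakes by any date is within a constant factor of the minimum over all protocols.*

To describe the equilibrium, give each date a *type* $(b,k)$, consisting of a side $b\in\{0,1\}$ and a level $k\ge0$. Write $t=2^i(2n+1)$, and write the remainder of $n$ modulo $2^{i+1}$ as $2j+b$. The type of $t$ is $(b,\,2^i-1+j)$. Each type $(b,k)$ then recurs with period $4^{i+1}\le4(k+1)^2$.

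For each size, split the signals into sets $H_0,H_1$ with $F_b^Q(H_b)=p$ for both $b$. Let $\lambda=\sqrt{p/q}$, and let $A$ and $T$ be large constants. Communities before $T$ observe nobody and take action $b$ on $H_b$. A community $t\ge T$ of type $(b,k)$ follows the **referral rule**:

1. If $\lambda^k>t$, it copies the latest earlier community of type $(1-b,0)$.
2. If $k=0$ and its signal lies in the tail most favorable to $b$ that has $F_b^{Q^t}$-probability $A/t$, it observes nobody and takes action $b$.
3. Otherwise, it copies the latest earlier community of type $(b,\max\{k-1,0\})$ if $s^t\in H_b$, and of type $(b,k+1)$ if $s^t\notin H_b$.

To see why this works, follow the referrals backward from period $t$. Each step uses a fresh signal, so the level performs a random walk. On the wrong side, the walk drifts upward and soon crosses to the other side through rule 1. On the correct side, it drifts downward and spends a positive fraction of its time at level zero. It therefore has many chances to stop at the correct action through rule 2, and only a bounded expected number of chances to stop at the wrong one. A wrong stop near date $t$ has probability at most $\rho(A/t)$.

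The spacing of the types matters for the rate. About $\log t$ levels are in use, and giving them equal shares of the dates would slow the walk by that factor. Here the waiting time for level $k$ is quadratic in $k$, while visits to that level on the correct side are exponentially rare.

### 5.2 Limited Coordination Motives

The referral rule may ask an agent to observe someone other than the most accurate predecessor. She complies because her community would disregard a substitute. When $\Lambda$ is finite, a sufficiently accurate action cannot be disregarded. The next theorem measures the resulting loss.

**Theorem 3.** *Assume bounded beliefs and a fixed community size $Q$. Write $\Delta=\Delta(Q)$, and suppose that $\Lambda=\Lambda(Q)<\infty$.*

*(a) For any cost and capacities, every single-observation equilibrium satisfies $e_t\ge 1/(4M^5\Lambda)$ for all $t$.*

*(b) If $K(t)\equiv1$, no equilibrium has asymptotic learning, however many members observe.*

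*(c) Let $K(t)\equiv1$ and $0<c/\Delta<p-\frac12$. There is $C$, depending only on the signal structure and on $c/\Delta$, such that whenever $\Lambda\ge C$ some single-observation equilibrium satisfies $e_t\le C/t+M/\Lambda$ for all $t$.*

The lower bound rests on the observer's incentives. Among predecessors too accurate to be disregarded, she must pick the best one for her own signal. Such choices can reduce the error for a while. However, they preserve a lower bound on a suitably weighted sum of the errors in the two states.

Under the conditions of part (c), Theorems 1 and 3 show that the least expected number of mistakes by period $t\ge2$, among single-observation equilibria, is of order
$$\log t+t/\Lambda .$$
For example, let a correct action be worth $1$, and let agreement add $\gamma(m-1)/(Q-1)$. Then $\Lambda=(1+\gamma)/(1-\gamma)$ for $\gamma<1$. The least long-run error is therefore of order $1-\gamma$ as $\gamma$ rises to $1$.

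**Corollary 1.** *Assume bounded beliefs, a fixed size $Q$, $K(t)\equiv1$ and $0<c<(p-\frac12)\Delta(Q)$. An equilibrium with asymptotic learning exists if and only if $\underline u(Q)\ge\bar u(1)$.*

This is immediate from Theorems 2 and 3(b).

### 5.3 Summary

The table compares orders of error for three regular signal structures. In the last two rows, the signal law is the same for all sizes.

| Signals | Lower bound with one exogenous observation | Optimal order, attained with one chosen observation |
|---|---|---|
| Bounded beliefs | $1$ | $t^{-1}$ |
| Unit-variance Gaussian, means $\nu$ apart | $e^{-\nu\sqrt{2\log t}}$ | $t^{-1}e^{-\nu\sqrt{2\log t}}$ |
| $f_1(s)=f_0(-s)=(1+s)/2$ | $t^{-1}$ | $t^{-2}$ |

For Gaussian signals, mapped monotonically onto $(-1,1)$,
$$\rho(x)=\Phi(\Phi^{-1}(x)-\nu)\sim x\,e^{-\nu^2/2-\nu\sqrt{2\log(1/x)}}\quad\text{as }x\to0 .$$
In the last row, $\rho(x)=(1-\sqrt{1-x})^2$. In both cases the equilibrium of Theorem 2 makes a finite expected number of mistakes over the infinite horizon.

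## 6 Discussion

### 6.1 The Observation Cost

The cutoff in Theorem 2 is used only in the early periods, when no accurate action is yet available. Song's assumption of growing capacity removes this difficulty, and the exact cutoff can then be found.

**Proposition 2.** *Assume regular tails, strong coordination motives and $K(t)\to\infty$. An equilibrium with asymptotic learning exists if and only if $c<\min_Q\Delta(Q)$. In that case there is one with $e_t=O(\rho(1/t))$ in which every sufficiently late community observes members of at most one earlier community.*

The construction has two members buy the same information. If either shirks, the community uses the other's observation to take the action that is almost certainly wrong.

### 6.2 Equilibrium Selection

Theorem 2 is an existence result, and it relies on coordination on inferior actions after deviations. Song's risk-dominance criterion instead selects the more likely action at every pool. The proofs of Theorem 3(a) and (b) use $\Lambda$ only as a bound on the odds against the action taken. They therefore apply to the selected equilibria with $\Lambda$ replaced by $1$. With bounded beliefs, a fixed size and capacity one, this selection rules out asymptotic learning.

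## 7 Conclusion

Under strong coordination motives, regular tails and a small cost, Song's results on endogenous observation can be improved to exact learning, with one observation per community, at the best order that any decision rule can achieve. With bounded beliefs and a fixed size, weaker coordination imposes an error of at least order $1/\Lambda$ on single-observation equilibria.

I have not determined the best constant in Theorem 2 or the rates for irregular tails. I also leave open whether Theorem 3(b) extends to larger finite capacities or to mixed strategies.

## Appendix

I use two standard results. Lyapunov's theorem states that a finite atomless measure with values in $\mathbb R^n$ has a convex range. The inequality of Bretagnolle and Huber (1979) states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for all probability measures $P,P'$ and events $E$.

Write $\mathbb P_\theta$ for probability in state $\theta$. The *errors* of a binary random variable $Y$ are $\alpha=\mathbb P_0(Y=1)$ and $\beta=\mathbb P_1(Y=0)$. Those of $a^t$ are $\alpha_t$ and $\beta_t$, so $e_t=(\alpha_t+\beta_t)/2$.

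### Proof of Lemma 1

Let $v_a(m)$ be the expected payoff from action $a$ when $m$ members take it. If $m$ members take action $1$ and $0<m<Q$, optimality gives
$$v_1(m)\ge v_0(Q-m+1)>v_0(Q-m)\ge v_1(m+1).$$
This contradicts the monotonicity of $v_1$.

Let $\pi$ be the posterior probability that $\theta\ne a$. Unanimity on $a$ is optimal for each member exactly when
$$(1-\pi)\bigl(\bar u(Q)-\underline u(1)\bigr)\ge\pi\bigl(\bar u(1)-\underline u(Q)\bigr).\qquad\blacksquare$$

### Proof of Theorem 1

**Lemma 2.** *Under regular tails, $F_{1-\theta}^Q(E)\ge\rho(F_\theta^Q(E))/D$ for every set $E$ of signals. Moreover, for $0<x\le y\le1$,*
$$\rho(y)\le D(y/x)^D\rho(x),$$
*and the leading factor $D$ can be dropped if $y\le1/2$.*

*Proof.* The first claim follows from $\rho(x)\le D\rho_\theta^Q(x/2)\le D\rho_\theta^Q(x)$.

For $x\le1/2$, convexity gives $x\rho'(x)\le\rho(2x)-\rho(x)\le D\rho(x)$, where $\rho'$ is the right derivative. Integrating $\rho'/\rho$ proves the bound for $y\le1/2$. In general, $\rho(y)\le D\rho(y/2)\le D(y/x)^D\rho(x/2)$. $\square$

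Let $g=\rho^{-1}$. It is concave and increasing, with $g(0)=0$ and $x\le g(x)\le1$.

**Lemma 3.** *If $x=F_1^Q(E)$ and $y=F_0^Q(E)$, then*
$$x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\le5D^2g(x).$$

*Proof.* If $x\in\{0,1\}$, then $y=x$ and the left side is zero. Otherwise put $z=g(x)\ge x$. Lemma 2 gives
$$x=\rho(z)\le D(z/x)^D\rho(x)\le D^2(z/x)^Dy .$$
Hence
$$x\log(x/y)\le2x\log D+Dx\log(z/x)\le2Dg(x).$$

Applied to the complement of $E$, this bounds the second term by $2D$. If $y\le1/2$, that term is also at most $-\log(1-y)\le2y$. So it is always at most $4Dy$.

Finally, $\rho(y/D)\le\rho(y)/D\le x$ by convexity and Lemma 2, so $y\le Dg(x)$. The total is at most $(2D+4D^2)g(x)\le5D^2g(x)$. $\square$

Put $y_t=g(e_t)$, $Y_t=\sum_{\tau\le t}y_\tau$ and $C_1=10D^2$. Given $\omega$ and the earlier actions, the event $a^\tau=0$ is a set of signals. By the chain rule, Lemma 3 and Jensen's inequality, the divergence of the law of $(\omega,a^1,\dots,a^t)$ in state $1$ from its law in state $0$ is at most
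$$5D^2\sum_{\tau\le t}g(\beta_\tau)\le C_1Y_t .$$
The last step uses $g(\beta_\tau)\le2g(\beta_\tau/2)\le2y_\tau$.

The Bretagnolle–Huber inequality now gives $y_t\ge e_t\ge\frac14e^{-C_1Y_t}$. Since $1-e^{-C_1y}\ge y/2$ on $[0,1]$,
$$e^{C_1Y_t}-e^{C_1Y_{t-1}}=e^{C_1Y_t}\bigl(1-e^{-C_1y_t}\bigr)\ge\tfrac18 .$$
Thus $C_1Y_t\ge\log(1+t/8)\ge\sum_{\tau\le t}1/(9\tau)$. With $\sigma=1/(9C_1)$, this reads
$$\sum_{\tau\le t}(y_\tau-\sigma/\tau)\ge0\quad\text{for all }t.\tag{1}$$

By convexity,
$$e_\tau=\rho(y_\tau)\ge\rho(\sigma/\tau)+\rho'(\sigma/\tau)(y_\tau-\sigma/\tau).$$
The weights $\rho'(\sigma/\tau)$ are nonnegative and nonincreasing in $\tau$. Summation by parts and (1) therefore give $\sum_{\tau\le t}e_\tau\ge\sum_{\tau\le t}\rho(\sigma/\tau)$.

Since the harmonic series diverges, (1) also forces $y_t\ge\sigma/(2t)$ for infinitely many $t$. By Lemma 2, both conclusions hold with $\kappa=(\sigma/2)^D/D$. $\blacksquare$

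### Proof of Proposition 1

Condition on $\omega$. Community $t$ is then the last of a fixed chain of at most $t$ communities, each of which uses only its signal and the previous action in the chain.

Let $z_n\le1$ be the sum of the errors of the $n$th action in the chain or of its complement, whichever is smaller. Treat the first community as observing a constant, so that $z_0=1$. Put $\kappa_0=\rho(1/2)/(2D)$. I show by induction that $z_n\ge\kappa_0\,n\rho(1/n)$ for $n\ge1$.

Label the $n$th action so that its errors satisfy $\alpha+\beta=z_n$. Consider any rule that changes $1$ to $0$ on a set $E$ of signals and changes $0$ to $1$ on a set $E'$. Put $x=F_0^Q(E)$ and $x'=F_1^Q(E')$. By Lemma 2, the sum of its errors is at least
$$\alpha(1-x)+\beta(1-x')+\frac{(1-\beta)\rho(x)+(1-\alpha)\rho(x')}{D}.\tag{2}$$
This covers both the next action and its complement.

Suppose that $z_n>1/2$. We have $1-\beta\ge\alpha$, $1-\alpha\ge\beta$, and $1-x+\rho(x)\ge\rho(1/2)$ for every $x$. So (2) is at least $z_n\rho(1/2)/D\ge\kappa_0$. This suffices because $(n+1)\rho(1/(n+1))\le1$.

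Suppose that $z_n\le1/2$, and let $v=\max\{x,x'\}$. Then (2) is at least
$$z_n(1-v)+\frac{\rho(v)}{2D}\ge\kappa_0\Bigl[(1-v)n\,\rho(1/n)+\rho(v)+vn\,\rho(0)\Bigr]\ge\kappa_0(n+1)\rho\Bigl(\frac1{n+1}\Bigr).$$
The last step is Jensen's inequality with weights $(1-v)n$, $1$ and $vn$.

Since $n\rho(1/n)$ is nonincreasing, the conditional error of community $t$ is at least $\kappa_0t\rho(1/t)/2$. Averaging over $\omega$ completes the proof. $\blacksquare$

### Proof of Theorem 2

The sets $H_0,H_1$ exist by Lyapunov's theorem. Indeed, the range of $(F_0^Q,F_1^Q)$ contains $(1-p_Q,p_Q)$ and $(\frac12,\frac12)$, hence also $(q,p)$.

All probabilities in this proof are conditional on an arbitrary sequence of sizes. Write $r(t)=\rho(1/t)$, and call the community being copied the *target*.

**Lemma 4.** *Under regular tails, there are constants $A$, $T_0$ and $C_*$, depending only on the signal structure, with the following property. Let $T\ge T_0$, and let communities $t\ge T$ follow the referral rule. Suppose that every community in $[T/2,T)$ errs with probability at most $\xi$ in each state. Then every target of a community $t\ge T$ lies in $[t/2,t)$, and in each state the error of community $t$ is at most*
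$$C_*r(t)+\xi\min\{1,\;C_*r(t)/r(T)\}.\tag{3}$$

*Proof.* **Constants.** Let $\mu=\sqrt\lambda$ and $\eta=1-p/\mu-q\mu$. The function $p/z+qz$ is below $1$ on $(1,p/q)$ and is minimized at $\lambda$. Hence $0<\eta<1$, and
$$p/\lambda+q\lambda\le1-\eta,\qquad p/\mu+q\le p/\mu+q\mu=1-\eta.\tag{4}$$

Put $C_0=8(D+1)$ and $\delta(t,k)=C_0(k+2)^2/t$. Choose $w\ge3$ such that
$$C_0(k+2)^2\le\eta w\lambda^k/2\quad\text{for all }k\ge0,\tag{5}$$
and let $A=4C_0+w\lambda$. Choose $T_0\ge2A$ such that
$$\delta(t,k)\le\frac{\eta}{6\sqrt t}\quad\text{whenever }t\ge T_0\text{ and }\lambda^k\le t.\tag{6}$$
This is possible because such $k$ are $O(\log t)$.

Consider $t\ge T$ of type $(b,k)$. Write $\delta=\delta(t,k)$ if $\lambda^k\le t$, and $\delta=\delta(t,0)$ otherwise. In either case $\delta\le1/6$. By the periodicity of types, every target $j$ satisfies $t-j\le\delta t/(2(D+1))$. So the target exists and $j\ge t/2\ge2$. Bernoulli's inequality gives $(t/j)^{D+1}\le(1-\delta/2)^{-1}\le1+\delta$. By Lemma 2,
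$$r(j)\le(1+\delta)r(t),\qquad \frac{r(j)}{j}\le(1+\delta)\frac{r(t)}{t}.\tag{7}$$

**The recursion.** Fix the state $\theta$. Let $P_{tj}$ be the probability that community $t$ copies $j$. Let $m_t$ be the probability that it takes the wrong action under rule 2. Then $m_t=0$ unless its type is $(1-\theta,0)$, in which case $m_t\le\rho(A/t)\le A^Dr(t)$.

Given the state, the current signal is independent of earlier actions. So the error of community $t$ is at most $x_t$, where
$$x_t=\xi\quad(T/2\le t<T),\qquad x_t=m_t+\sum_jP_{tj}x_j\quad(t\ge T).$$

For $t$ of type $(b,k)$, define
$$V(t)=\begin{cases}1+w\lambda^k/t,&b=\theta,\\ 2+\mu^{-k},&b\ne\theta,\end{cases}\qquad B=\max\Bigl\{\frac{\xi}{r(T)},\frac{2A^D}{\eta}\Bigr\}.$$
I claim that $X_t:=x_t/(Br(t))\le V(t)$. For $t<T$, we have $X_t\le1\le V(t)$. For $t\ge T$, apply the induction hypothesis and (7) in four cases.

*Case 1: $\lambda^k>t$.* If $b=\theta$, the target has $V=3$, so
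$$X_t\le3(1+\delta)\le4\le1+w\le V(t).$$
If $b\ne\theta$, then $X_t\le(1+\delta)(1+w/t)\le\frac76\cdot\frac32<2\le V(t)$.

*Case 2: $b=\theta$, $k\ge1$ and $\lambda^k\le t$.* The level falls with probability $p$ and rises with probability $q$. Put $z=w\lambda^k/t$. By (4),
$$X_t\le(1+\delta)\bigl(1+(1-\eta)z\bigr)\le1+z+(\delta+\delta z-\eta z).$$
We have $\delta\le\eta z/2$ by (5) and $\delta\le\eta/2$ by (6). So $X_t\le1+z=V(t)$.

*Case 3: $b=\theta$ and $k=0$.* The community copies with total probability $1-A/t$, and its targets have level at most $1$. Hence
$$X_t\le\Bigl(1-\frac At\Bigr)\Bigl(1+\frac{4C_0}t\Bigr)\Bigl(1+\frac{w\lambda}t\Bigr)\le e^{(-A+4C_0+w\lambda)/t}=1\le V(t).$$

*Case 4: $b\ne\theta$ and $\lambda^k\le t$.* The level moves to $k+1$ with probability at most $p$, and to $\max\{k-1,0\}$ with probability at most $q$. By (4), copying contributes to $X_t$ at most
$$(1+\delta)\bigl(2+(1-\eta)\mu^{-k}\bigr)\le2+(1-\eta)\mu^{-k}+3\delta\le2+(1-\eta/2)\mu^{-k}.$$
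The last step uses (6) and $\mu^k\le\sqrt t$. The term $m_t$ is present only if $k=0$, and then it contributes at most $A^D/B\le\eta/2$. So $X_t\le V(t)$.

This proves the claim. In Case 1 we found $X_t\le4$, and in the other cases $V(t)\le1+w$. Thus $x_t\le(1+w)Br(t)$ for all $t\ge T$.

Put $C_*=2(1+w)A^D/\eta$. The bound just obtained gives $x_t\le C_*r(t)+\xi C_*r(t)/r(T)$. Also, since $\sum_jP_{tj}\le1$, the solution of the recursion exceeds the solution for $\xi=0$ by at most $\xi$. This gives $x_t\le C_*r(t)+\xi$, and (3) follows. $\square$

In the construction of Section 5.1, we may take $\xi=q$. By the assumption on $c$, we can fix $T\ge T_0$ such that
$$q+C_*r(T)\le\frac12-\frac{c}{\Delta(Q)}\quad\text{for all }Q.\tag{8}$$
By Lemma 4, every community's error in each state is at most the left side of (8). The lemma also gives $e_t\le Cr(t)$ for all $t$, with $C$ large enough to cover $t<T$.

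It remains to specify strategies that induce this behavior.

- At a signal that calls for no observation, nobody pays. All members take the prescribed action, whatever the pool.
- At a signal that calls for copying $j$, member 1 pays and observes member 1 of community $j$. Nobody else pays. If that action is in the pool, all members copy it. Otherwise, they take an action that the signal alone makes weakly less likely to be correct, whatever else the pool contains.

All these actions are sustainable because $\Lambda(Q)=\infty$. A member who is not asked to pay cannot change the action by paying.

Consider member 1 when she is asked to pay. Given her signal, the target's error is an average of its errors in the two states. By (8), complying yields at least
$$\bar u(Q)-\Delta(Q)\Bigl(\frac12-\frac c{\Delta(Q)}\Bigr)-c=\bar u(Q)-\frac{\Delta(Q)}2 .$$
Any choice that omits the designated agent yields at most this amount. Any other choice that includes that agent yields the same payoff as complying. The profile is therefore an equilibrium. The comparison with all protocols follows from Theorem 1. $\blacksquare$

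### Proof of Theorem 3

Drop the superscript $Q$. Fix $0<\varepsilon\le1/(2M\Lambda)$, and call a binary function of past actions *decisive* if both its errors are below $\varepsilon$. Constants are not decisive.

Suppose that the pool consists of one action and that some function $Y$ of that action is decisive. At any signal, the posterior odds in favor of $\theta=Y$ exceed $(1-\varepsilon)/(M\varepsilon)\ge\Lambda$. By Lemma 1, the community must take action $Y$.

At each signal $s$, the equilibrium action of community $t$ is a function $Y_s$ of past actions. Denote the errors of this function by $\alpha(s)$ and $\beta(s)$.

**Lemma 5.** *Suppose that in an equilibrium, for every period and signal $s$, either (i) at most one member pays and she observes one action, or (ii) neither $Y_s$ nor $1-Y_s$ is decisive. Then $e_t\ge\varepsilon/(2M^4)$ for all $t$.*

*Proof.* Let $d=\varepsilon/M^2$. I show by induction on $t$ that the errors of both $a^t$ and $1-a^t$ satisfy
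$$M^2\alpha+\beta\ge d.\tag{9}$$
By conditional independence,
$$M^2\alpha_t+\beta_t=\int\bigl[M^2\alpha(s)+L(s)\beta(s)\bigr]\,dF_0(s).\tag{10}$$
Wherever $Y_s$ is not decisive, the integrand is at least $\varepsilon/M=Md$.

The function $1-Y_s$ is never decisive. In case (ii) this is assumed, and in case (i) the community would have to follow it. So the analogue of (10) proves (9) for $1-a^t$. The same argument proves (9) for $a^t$ if no $Y_s$ is decisive.

Otherwise, let $E$ be the set of signals at which $Y_s$ is decisive. For $s\in E$, exactly one member pays, and $Y_s$ is an earlier action or its complement. There are finitely many such functions. Choose $s^*\in E$ to minimize $\alpha(s)$, and write $\alpha^*,\beta^*$ for the errors of $Y_{s^*}$.

Let $s\in E$. At signal $s^*$, the paying member could instead observe the action underlying $Y_s$, at the same cost. Her community would then take action $Y_s$. Since this is not profitable,
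$$\alpha^*+L(s^*)\beta^*\le\alpha(s)+L(s^*)\beta(s).$$
As $\alpha(s)\ge\alpha^*$ and $L(s^*)\ge1/M$, it follows that $\beta^*-\beta(s)\le M(\alpha(s)-\alpha^*)$. Multiplying by $L(s)\le M$ gives
$$M^2\alpha(s)+L(s)\beta(s)\ge M^2\alpha^*+L(s)\beta^*\quad\text{for }s\in E.\tag{11}$$

Define
$$h(s)=d\,\frac{M^2\alpha^*+L(s)\beta^*}{M^2\alpha^*+\beta^*}.$$
The denominator is at least $d$ by the induction hypothesis. By (11), the integrand in (10) is therefore at least $h$ on $E$. Off $E$, it is at least $Md\ge h$. Since $\int h\,dF_0=d$, (9) holds for $a^t$.

Finally, $e_t\ge(M^2\alpha_t+\beta_t)/(2M^2)\ge\varepsilon/(2M^4)$. $\square$

**Part (a).** Apply Lemma 5 with $\varepsilon=1/(2M\Lambda)$.

**Part (b).** Suppose that $e_t\to0$. Choose $N$ such that $\max\{\alpha_j,\beta_j\}<c/(\Lambda\Delta)$ for all $j>N$.

By Lemma 1, at any pool the posterior error of the community's action is at most $\Lambda$ times that of the more likely action. Hence, if the selected agents include one from a community $j>N$, the community's error given its signal is at most $\Lambda\max\{\alpha_j,\beta_j\}<c/\Delta$.

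It follows that when one member observes such an agent, no other member pays. Paying yields at most $\bar u(Q)-c$, and not paying yields more. So whenever two or more members pay, $Y_s$ is a function of $a^1,\dots,a^N$.

For events determined by these actions, $\mathbb P_1\ge M^{-N}\mathbb P_0$. Every binary function of them therefore has $\alpha+\beta\ge M^{-N}$. Lemma 5 now applies with $\varepsilon=\min\{1/(2M\Lambda),\,M^{-N}/2\}$. This contradicts $e_t\to0$.

**Part (c).** Let $\zeta=\frac12-c/\Delta-q>0$. Use the protocol of Section 5.1, with $T\ge T_0$ so large that $C_*r(T)\le\zeta/2$. By Lemma 4, its error $x_t$ in each state satisfies $x_t\le q+\zeta/2$ and $x_t\le C_2/t$ for a constant $C_2$. Choose an integer $T_1\ge T$ with $2C_2/T_1\le c/(2\Delta)$.

Put $\varepsilon_0=M/\Lambda$. Take $C\ge C_2$ so large that $\Lambda\ge C$ implies
$$\Lambda\ge M^{T_1},\qquad\varepsilon_0\le\min\{\zeta/2,\;c/(2\Delta)\}.$$

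Modify the protocol as follows. In each set of signals on which a community takes a given action without observing, choose a subset that has fraction $\varepsilon_0$ of its probability in both states. Such a subset exists by Lyapunov's theorem. Reverse the action there.

Every chain of referrals ends at a community that does not observe. So the new error in each state is
$$\tilde x_t=\varepsilon_0+(1-2\varepsilon_0)x_t\in[\varepsilon_0,\,1-\varepsilon_0].$$
In particular, $\tilde x_t\le\frac12-c/\Delta$ and $\tilde x_t\le C_2/t+M/\Lambda$.

Use the strategies from the proof of Theorem 2, with one change. If the specified action is not sustainable, all members take the other action, which is then the more likely one and hence sustainable.

With at most one action in the pool, the odds against either state are at most $M/\varepsilon_0=\Lambda$, so the change never applies. Since $K(t)\equiv1$, this covers equilibrium play, all deviations by the designated observer, and all unilateral deviations at signals that call for no observation. These deviations are unprofitable for the same reasons as before.

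The remaining deviation is a second member buying an observation. If $t\le T_1$, all posterior odds are at most $M^t\le\Lambda$, so her purchase does not change the action. If $t>T_1$, the target's error is at most $\varepsilon_0+2C_2/t\le c/\Delta$. Even a perfectly correct action would then gain her no more than $c$. $\blacksquare$

### Proof of Proposition 2

Suppose that $c\ge\Delta(Q)$ for some $Q$. Actions are unanimous at every pool, so a member of a community of size $Q$ gets at least $\underline u(Q)$ by not paying. No signal and pool reveal the state, so paying yields strictly less than $\bar u(Q)-c\le\underline u(Q)$. Such communities never observe, and $e_t$ is bounded away from zero.

Now let $c<\Delta_0:=\min_Q\Delta(Q)$. Strong coordination motives imply that every size is at least $2$.

Choose an odd $n$ such that the majority of $n$ independent votes of accuracy $p$ has error $\xi<\frac12(1-c/\Delta_0)$. Choose $T_1>n$ with $K(t)\ge n$ for all $t\ge T_1$. Then choose $T\ge\max\{T_0,2T_1\}$ with $\xi+C_*r(T)\le\frac12(1-c/\Delta_0)$. Prescribe the following behavior.

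- Communities before $T_1$ observe nobody and take action $b$ on $H_b$.
- Communities in $[T_1,T)$ consult the first $n$ communities and follow their majority.
- Later communities follow the referral rule.

By Lemma 4, $e_t=O(r(t))$. Whenever consultation is prescribed, the error $x$ of the prescribed action, given the signal and the sizes, is at most $\frac12(1-c/\Delta_0)$.

When no consultation is prescribed, nobody pays and the pool is ignored. Otherwise, for $i=1,2$, member $i$ pays and observes member $i$ of each community to be consulted. Either set of observations determines the prescribed action. If both sets are in the pool, all members take that action. If exactly one is, they take the opposite action. If neither is, they take action $0$.

All these actions are sustainable. A designated member who omits any part of her set raises the error from $x$ to $1-x$. She loses $\Delta(Q)(1-2x)\ge c$ and saves at most $c$. No other unilateral change of observation affects the action or lowers a cost. $\blacksquare$
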